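# Global Projective Retractions in Polynomial Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projective retraction of a submanifold sends a tangent vector $u$ at $x$ to the point of the submanifold nearest to $x+u$. In general it is single-valued only for small $u$. We ask how many ambient dimensions are needed to make it global, that is, single-valued and smooth on the whole tangent bundle. We prove that every compact Riemannian manifold without boundary, of dimension $d\ge2$, embeds isometrically in $\mathbb R^n$ with $n\le d^C$, so that the projective retraction is global and remains so under $C^2$-small perturbations. The constant $C$ is absolute: topology, volume and curvature play no role. For embeddings with this stability, isometric or not, some manifolds require $n\ge4d-O(\log d)$. Projection-like retractions are cheaper. A global one of second order exists in one dimension more than the embedding dimension, hence in $\mathbb R^{2d+1}$, and the extra dimension is sometimes necessary.

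**Key words.** retraction, projection, retractor, isometric embedding, Assouad embedding, Stiefel–Whitney class

**AMS subject classifications.** 49Q99, 53C42, 57R40, 65K05

## 1. Introduction

Optimization methods on a manifold $\mathcal M$ use a retraction to turn a tangent step into a new iterate [1, 3]. For submanifolds of $\mathbb R^n$, Absil and Malick [2] proved that the nearest-point formula
$$R(x,u)=\mathrm P_{\mathcal M}(x+u)\tag{1.1}$$
defines a second-order retraction. They also extended it to *projection-like* retractions, which return to $\mathcal M$ along directions prescribed by a *retractor*. They point out that, by Whitney's theorem, this setting covers every $d$-dimensional manifold with $n=2d$.

These results hold for small $u$, whereas the definition in [1] asks for a smooth map on the whole tangent bundle. Formula (1.1) gives such a map on the Stiefel manifold, but it fails to do so on simple spectral manifolds (Example 2.2). Later work describes the domain of $\mathrm P_{\mathcal M}$ [13], compares the domains of several retractions [17], and constructs further local retractions [8]. We study how far the results of [2] can be made global when the embedding may be chosen. We know of no earlier bound on the ambient dimension that this requires.

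It is not clear that a bound depending only on $d$ should exist. In a fixed $\mathbb R^n$, a manifold of very complicated topology must bend sharply or pass very close to itself, relative to its diameter. Yet none of its affine tangent spaces may contain a point with two projections. Random projection from a large space does not settle the matter, since the dimension it gives grows with the logarithm of the volume [6].

The paper is organized as follows. Section 2 gives the definitions and two lemmas. Section 3 proves the main result: a dimension polynomial in $d$ suffices, even for isometric embeddings. Section 4 shows that about twice Whitney's dimension can be necessary if globality is to survive small perturbations. Section 5 shows that general retractors need at most one dimension more than an embedding does. We do not optimize the exponent of the polynomial, and we do not know whether a linear bound holds when isometry is not required.

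Several ingredients come from other areas. Embeddings by Gaussian-like kernels appear in [7], and approximating such kernels by sampled frequencies is due to Rahimi and Recht [16]. Gromov [11] dilates a manifold and wraps it around a flat torus to control its curvature. Our additional step is to separate the resulting sheets by labels built from Assouad's embedding [4]. The characteristic classes in Section 4 are those used for totally skew embeddings [5, 10]. In that problem distinct tangent spaces may neither meet nor share a direction, whereas here they may do both.

## 2. Global retractions on submanifolds

### 2.1. Background and notation

*Submanifolds.* Manifolds are $C^\infty$, compact and without boundary. We write $\mathrm T_{\mathcal M}(x)$ and $\mathrm N_{\mathcal M}(x)$ for the tangent and normal spaces. By compactness (compare [2, Lemma 4.7]), there are $r>0$ and a smooth map $v(x,w)\in\mathrm N_{\mathcal M}(x)$, with $v(x,0)=0$ and $\mathrm D_wv(x,0)=0$, such that the points
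$$x+w+v(x,w),\qquad w\in\mathrm T_{\mathcal M}(x),\ \|w\|<r,\tag{2.1}$$
lie in $\mathcal M$ and include all points of $\mathcal M$ at distance less than $r$ from $x$.

*Retractors.* A retractor assigns smoothly to $(x,u)$ a subspace $D(x,u)$ of dimension $n-d$, with $D(x,0)$ transverse to $\mathrm T_{\mathcal M}(x)$. The induced map $R(x,u)$ is the set of points of $\mathcal M\cap(x+u+D(x,u))$ nearest to $x+u$. It is a retraction near the zero section, and it is of second order if $D(x,0)=\mathrm N_{\mathcal M}(x)$ [2, Theorems 4.2 and 4.9].

**Definition 2.1 (Global retraction).** *A projective or projection-like retraction is* global *if it is single-valued and smooth on all of $\mathrm T\mathcal M$. The projective retraction is* stably global *if it is global for every smooth embedding in some $C^2$-neighborhood of the given one.*

Both properties are invariant under dilations.

**Example 2.2 (Stiefel and spectral manifolds).** If $Z$ is tangent to a Stiefel manifold at $X$, then $(X+Z)^\top(X+Z)=I+Z^\top Z$. So the polar factor of $X+Z$ is unique and smooth, and (1.1) is global.

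Now consider the symmetric matrices with eigenvalues $3,2,1$. The affine tangent space at $\operatorname{Diag}(3,2,1)$ consists of all symmetric matrices with that diagonal. It contains $ww^\top$ for $w=(\sqrt3,\sqrt2,1)$. This matrix has a double eigenvalue, so it has infinitely many projections by [2, Lemma 3.7]. □

### 2.2. Steps of infinite length

For $(x,u)\in\mathrm T\mathcal M$ and $\alpha\ge0$ with $(\alpha,u)\ne0$, define on $\mathcal M$
$$h_{x,\alpha,u}(y)=\langle u,y\rangle-\tfrac\alpha2\|y-x\|^2.\tag{2.2}$$
For $\alpha>0$, its maximizers are the projections of $x+u/\alpha$. The case $\alpha=0$ represents an infinite step. A maximizer is *nondegenerate* if the Hessian there is negative definite.

**Lemma 2.3 (Sufficient condition).** *If every function (2.2) has a unique maximizer, and this maximizer is nondegenerate, then the projective retraction is stably global.*

*Proof.* A unique maximizer on a compact set depends continuously on the parameters. Nondegeneracy and the implicit function theorem make the dependence smooth, so (1.1) is global.

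The functions with a unique and nondegenerate maximizer form an open subset of $C^2(\mathcal M)$. With the normalization $\alpha^2+\|u\|^2=1$, the functions (2.2) form a compact subset of it. For an embedding $\iota$ that is $C^2$-close to the inclusion, the corresponding functions
$$y\mapsto\langle\mathrm D\iota(x)u,\iota(y)\rangle-\tfrac\alpha2\|\iota(y)-\iota(x)\|^2$$
are uniformly $C^2$-close to (2.2). Hence the hypothesis holds for $\iota$ too. □

**Lemma 2.4 (Necessary condition).** *If the projective retraction is stably global, then every function (2.2) has a unique maximizer $q(x,\alpha,u)$, and $q$ is continuous.*

*Proof.* Only uniqueness for $\alpha=0$ and $\|u\|=1$ needs proof. Suppose that $\langle u,\cdot\rangle$ attains its maximum $\bar h$ at $y_0\ne y_1$. Neither point is $x$, because $x$ is not critical. Choose smooth $\beta_i:\mathcal M\to[0,1]$ with $\beta_i(y_i)=1$, whose supports $K_0,K_1$ are disjoint and avoid $x$. For small $\varepsilon>0$, all the embeddings
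$$\iota_s=\mathrm{id}+\varepsilon\big((1-s)\beta_0+s\beta_1\big)u,\qquad0\le s\le1,$$
have a global projective retraction. Each is the identity near $x$.

Fix $t$ so large that $\|\iota_s(y)-x\|^2<\varepsilon t$ for all $s$ and $y$. The function
$$y\mapsto\langle u,\iota_s(y)\rangle-\|\iota_s(y)-x\|^2/(2t)$$
has a unique maximizer $y(s)$, which is continuous in $s$. The maximum exceeds $\bar h$, as one sees by evaluating at $y_0$ or $y_1$. Therefore $y(s)\in K_0\cup K_1$ for all $s$, with $y(0)\in K_0$ and $y(1)\in K_1$. This contradicts the connectedness of $[0,1]$. □

## 3. Global projective retractions

### 3.1. The embedding theorem

**Theorem 3.1 (Polynomial dimension).** *There is an absolute constant $C$ with the following property. Every compact submanifold of $\mathbb R^m$, $m\ge2$, has an isometric embedding in $\mathbb R^n$, with $n\le m^C$, whose projective retraction is stably global. The image lies in a round sphere.*

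Nash [15] proved that every compact Riemannian $d$-manifold embeds isometrically in $\mathbb R^m$ with $m=d(3d+11)/2$. This gives the following.

**Corollary 3.2.** *Every compact Riemannian manifold of dimension $d\ge2$ has an isometric embedding with a stably global projective retraction in dimension at most $d^{C'}$, where $C'$ is absolute.*

For instance, one Euclidean space serves for all compact surfaces, whatever their genus and metric. The exponent $C'$ cannot be less than $2$, since generic metrics have no smooth isometric embedding below dimension $d(d+1)/2$ [12].

The construction dilates the manifold and maps it periodically into a sphere, so that the inner product of nearby points is almost Gaussian. Each function (2.2) then has a unique maximizer on the sheet through $x$. Periodicity, however, brings an unbounded number of other sheets arbitrarily close to this one. Passing to a sheet at offset $\Delta$ can increase the function by an amount of order $\Delta$. We attach labels to the sheets so that this passage also costs an amount of order $\Delta^{1/3}$. The labels record only a position, an offset and a tangent plane, so their dimension does not depend on the manifold.

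### 3.2. Three building blocks

In the rest of this section, $O^*(B)$ denotes a quantity bounded in norm by $m^CB$ for some absolute $C$. We write $A\asymp B$ if $A=O^*(B)$ and $B=O^*(A)$. *Periodic* means $\mathbb Z^m$-periodic. A map is *homothetic* if it multiplies the Riemannian metric by a constant.

Let $Q\ge8$ be an even integer, and set
$$\sigma=\frac1{\pi\sqrt Q},\qquad g(s)=e^{-\|s\|^2/2}\quad(s\in\mathbb R^m).$$
The implied constants never depend on $Q$ or on the manifold.

We also fix a list $\mathcal S$ of at most $2m$ vectors $\epsilon\in\{\pm1\}^m$ over which $\epsilon_i\epsilon_j$ has mean zero for $i\ne j$. The rows of a Sylvester–Hadamard matrix, truncated to $m$ entries, form such a list.

**Lemma 3.3 (A periodic Gaussian kernel).** *There is a periodic homothetic map $\varphi$ from $\mathbb R^m$ into the unit sphere of a space of dimension $(mQ)^{O(1)}$ such that*
$$\langle\varphi(x),\varphi(x+\sigma s)\rangle=k(s)$$
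*is independent of $x$, and $k=g+O^*(\sigma)$ in the $C^3$ norm on the cube $\|\sigma s\|_\infty\le1/2$.*

*Proof.* Let $k_0(s)=\prod_i\cos^Q(s_i/\sqrt Q)$. We use $\cos t\le e^{-t^2/2}$ for $|t|\le\pi/2$, and $\log\cos t=-t^2/2+O(t^4)$ for $|t|\le1$. For $0\le j\le3$ and $|t|\le\pi\sqrt Q/2$, these give
$$\cos^{Q-j}(t/\sqrt Q)=e^{-t^2/2}+O\big((1+t^4)e^{-t^2/4}/Q\big).$$
Also $\sqrt Q\sin(t/\sqrt Q)=t+O(|t|^3/Q)$. Substituting in the first three derivatives of $\cos^Q(t/\sqrt Q)$ shows that this function is within $O(1/Q)$ of $e^{-t^2/2}$ in $C^3$. Taking products, $k_0=g+O^*(1/Q)$ in $C^3$ on the cube.

We have $k_0(s)=\mathbb E\cos(2\pi\sigma\langle\omega,s\rangle)$, where the coordinates of $\omega\in\mathbb Z^m$ are independent and each is half a sum of $Q$ random signs. The partial derivatives of these cosines of order at most four are bounded by $Q^2$. Take a grid of mesh at most $\sigma/(mQ^2)$ in the cube, with $(mQ)^{O(m)}$ points.

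For $J$ independent samples of $\omega$, Hoeffding's inequality bounds by $2\exp(-J\sigma^2/(2Q^4))$ the probability that a given derivative of the empirical mean errs by more than $\sigma$ at a given grid point. By a union bound, some list of $J=(mQ)^{O(1)}$ frequencies has mean within $O^*(\sigma)$ of $k_0$ in $C^3$ on the grid. The bound on fourth derivatives extends this to the cube.

Replace each frequency $\omega$ by all cyclic shifts of the vectors $(\epsilon_i\omega_i)_i$, $\epsilon\in\mathcal S$. The estimate persists, because $k_0$ and the cube are invariant under signed permutations. Over the new list $\omega^1,\dots,\omega^{J'}$, the mean of $\omega\omega^\top$ is a scalar matrix. Thus
$$\varphi(x)=J'^{-1/2}\big(e^{2\pi\mathrm i\langle\omega^j,x\rangle}\big)_{j\le J'}$$
has the required properties, for the real inner product on $\mathbb C^{J'}$. □

For $c\in\{0,\dots,m\}$, a *cube of color $c$* is a set $\frac c{m+1}(1,\dots,1)+\lambda+[0,1)^m$ with $\lambda\in\mathbb Z^m$. Let $b_c(z)$ be the center of the cube of color $c$ that contains $z$. Put $\eta=1/(4m+4)$.

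**Lemma 3.4 (Homothetic cutoffs).** *There is a smooth periodic homothetic map $\chi=(\rho_0,\dots,\rho_m,\chi')$ from $\mathbb R^m$ into the unit sphere of a space of dimension $O(m^3)$, with scalar components $\rho_c$, such that:*

1. *the first and second derivatives of $\chi$ are $O^*(1)$;*
2. *$\rho_c$ vanishes within distance $\eta$ of the boundary of every cube of color $c$;*
3. *at every point, $\rho_c^2=1/(4m+2)$ for some $c$;*
4. *the last coordinate of $\chi'$ is the constant $1/\sqrt2$.*

*Proof.* For $t\in\mathbb R^m$, consider the spherical coordinates
$$r_0=\prod_{i=1}^m\cos t_i,\qquad r_j=\sin t_j\prod_{i<j}\cos t_i\quad(1\le j\le m).$$
Let $V(t)$ be the unit vector whose first coordinate is $r_0$ and whose other coordinates are
$$|\mathcal S|^{-1/2}\,r_j\exp\Big(\mathrm i\sum_{l>j}\epsilon_lt_l\Big),\qquad1\le j\le m,\ \epsilon\in\mathcal S.$$
Mixed terms cancel in the sum over $\mathcal S$, so the metric induced by $V$ is
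$$\sum_{j=0}^m\mathrm dr_j^2+\sum_{j=1}^mr_j^2\sum_{l>j}\mathrm dt_l^2=\sum_l\Big(\prod_{i<l}\cos^2t_i+\sum_{1\le j<l}r_j^2\Big)\mathrm dt_l^2=\sum_l\mathrm dt_l^2.$$

Choose a smooth $1$-periodic function $\vartheta$ that equals $\pi/2$ within distance $\eta$ of $\mathbb Z$ and vanishes at distance at least $2\eta$ from $\mathbb Z$, with $\vartheta',\vartheta''=O^*(1)$. Set
$$V^c(z)=V\Big(\big(\vartheta(z_i-\tfrac c{m+1})\big)_{i\le m}\Big),\qquad\mu(t)=\sum_c\vartheta'\big(t-\tfrac c{m+1}\big)^2.$$
Let $\zeta(t)=\int_0^t\sqrt{A-\mu}$, where $A$ is the least number not below $1+\max\mu$ for which $\zeta(1)\in2\pi\mathbb Z$. Then $A=O^*(1)$.

Concatenate the $m+1$ vectors $V^c(z)$ and the $m$ numbers $e^{\mathrm i\zeta(z_i)}$, divide by $\sqrt{4m+2}$, and append $1/\sqrt2$. The result is a periodic unit vector with induced metric
$$\frac1{4m+2}\sum_i\big(\mu(z_i)+\zeta'(z_i)^2\big)\mathrm dz_i^2=\frac A{4m+2}\sum_i\mathrm dz_i^2.$$
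Let $\rho_c$ be the first coordinate of the block $V^c/\sqrt{4m+2}$, and collect the remaining coordinates in $\chi'$. Properties 1, 2 and 4 follow from the construction.

Each $z_i$ is at distance less than $2\eta$ from at most one of the sets $\frac c{m+1}+\mathbb Z$. There are $m$ coordinates and $m+1$ colors, so $V^c(z)=V(0)$ for some $c$. This gives property 3. □

We now construct the labels. After a dilation, assume that $\mathcal M$ lies in the unit ball. Let $f_0:\mathbb R^m\to\mathbb R^m$ be smooth, compactly supported, and equal to $z-\mathrm P_{\mathcal M}(z)$ near $\mathcal M$. For $L>0$, put
$$\mathcal X=L\mathcal M,\qquad f(z)=Lf_0(z/L),\qquad\ell(z)=\big(f(z),\mathrm Df(z),z/L\big)\in\mathbb R^{m^2+2m},$$
and
$$\Delta_\lambda(z)=\|\ell(z+\lambda)-\ell(z)\|,\qquad\mathcal U=\{z:\operatorname{dist}(z,\mathcal X)\le\sqrt m\}.$$
Note that $\Delta_\lambda(z)\ge\|\lambda\|/L$.

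**Lemma 3.5 (Labels).** *For all sufficiently large $L$:*

1. *$f(z)=z-\mathrm P_{\mathcal X}(z)$ on $\mathcal U$;*
2. *$\Delta_\lambda(z')\asymp\Delta_\lambda(z)$ for all $\lambda$, whenever $\|z-z'\|\le\sqrt m$;*
3. *there is a map $a$ from $\mathcal U$ into the unit sphere of a space of dimension $O(m^2)$ with*
$$1-\langle a(z),a(z')\rangle\asymp\|\ell(z)-\ell(z')\|^{1/3}.$$

*The threshold for $L$ depends on $\mathcal M$, but the implied constants do not.*

*Proof.* Part 1 holds because $\mathcal U/L$ shrinks to $\mathcal M$ as $L\to\infty$.

For part 2, let $E=f(\cdot+\lambda)-f$. Once $L\ge\|\mathrm D^3f_0\|_\infty$, we have
$$\|\mathrm D^2E\|_\infty\le\|\mathrm D^3f_0\|_\infty\|\lambda\|/L^2\le\|\lambda\|/L\le\Delta_\lambda(z).$$
The norms of $E(z)$ and $\mathrm DE(z)$ are also at most $\Delta_\lambda(z)$. By Taylor's formula, $E(z')$ and $\mathrm DE(z')$ are $O^*(\Delta_\lambda(z))$. So $\Delta_\lambda(z')=O^*(\Delta_\lambda(z))$, and we may exchange $z$ and $z'$.

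For part 3, recall that $\mathrm Df_0$ is an orthogonal projector at each point of $\mathcal M$ [2, Lemma 3.1]. Hence $\|\ell\|\le3\sqrt m$ on $\mathcal U$ for large $L$. Assouad's theorem [4], applied to the real line, gives $G:\mathbb R\to\mathbb R^{n_0}$ with $G(0)=0$ and
$$C^{-1}|t-t'|^{1/6}\le\|G(t)-G(t')\|\le C|t-t'|^{1/6},$$
where $n_0$ and $C$ are absolute. Apply $G$ to each coordinate of $\ell(z)$. Divide the result by a fixed power of $m$ to obtain a vector $\tilde a(z)$ of norm at most $1/2$. Then $a=(\tilde a,\sqrt{1-\|\tilde a\|^2})$ satisfies
$$2-2\langle a(z),a(z')\rangle=\|a(z)-a(z')\|^2\asymp\|\tilde a(z)-\tilde a(z')\|^2\asymp\|\ell(z)-\ell(z')\|^{1/3}.\qquad\square$$

### 3.3. Proof of the main result

*Proof (of Theorem 3.1).* We shall require $\sigma$ to be small finitely many times. Each requirement has the form $\sigma\le m^{-C}$ with $C$ absolute, so all are met by $Q=2m^{C_0}$ for a suitable absolute integer $C_0$. The dilation factor $L$ is chosen afterwards and has no effect on the dimension.

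For $x\in\mathcal X$, put $a_c(x)=a(b_c(x))$ and define
$$\psi=(\rho_0a_0,\dots,\rho_ma_m,\chi'),\qquad\Phi=\varphi\otimes\psi.$$
The unit vector $a_c$ is locally constant near the support of $\rho_c$. Thus $\psi$ is smooth, has norm one, and induces the same metric on $\mathcal X$ as $\chi$. Its constant last coordinate gives
$$0\le\langle\psi(x),\psi(y)\rangle\le1.\tag{3.1}$$
A tensor product of unit-vector maps induces the sum of their metrics. So $\Phi$ is a homothetic immersion of $\mathcal X$ into the unit sphere of a space of dimension $m^{O(1)}$.

Fix $x\in\mathcal X$, $u\in\mathrm T_{\mathcal X}(x)$ and $\alpha\ge0$ with $\alpha^2+\|u\|^2=1$. We claim that
$$F(y)=\langle\alpha\Phi(x)+\sigma\mathrm D\Phi(x)u,\Phi(y)\rangle$$
has a unique maximizer on $\mathcal X$, and that it is nondegenerate.

The claim proves the theorem. For $(\alpha,u)=(1,0)$, it shows that $\Phi$ is injective. Since $\|\Phi\|=1$, the functions (2.2) of $\Phi(\mathcal X)$ are positive multiples of the functions $F$, up to additive constants. Lemma 2.3 therefore applies, and a final dilation makes the embedding of $\mathcal M$ isometric.

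*Step 1: decomposition of $F$.* Write any $y\in\mathcal X$ as
$$y=z+\lambda,\qquad z=x+\sigma s,\qquad\lambda\in\mathbb Z^m,\qquad\|\sigma s\|_\infty\le\tfrac12.$$
With $H(s)=\alpha k(s)-\mathrm Dk(s)u$, the product rule gives
$$F(y)=H(s)\langle\psi(x),\psi(y)\rangle+\sigma k(s)\langle\mathrm D\psi(x)u,\psi(y)\rangle.\tag{3.2}$$
Since $\chi(y)=\chi(z)$, this can be written as
$$F(y)=W(s)-\sum_cW_c(s)\,\delta_c,\qquad\delta_c=1-\langle a_c(x),a_c(y)\rangle\ge0,\tag{3.3}$$
where
$$\begin{aligned}W(s)&=H(s)\langle\chi(x),\chi(z)\rangle+\sigma k(s)\langle\mathrm D\chi(x)u,\chi(z)\rangle,\\W_c(s)&=\big(H(s)\rho_c(x)+\sigma k(s)\mathrm D\rho_c(x)u\big)\rho_c(z).\end{aligned}$$

Let $\Gamma(s)=(\alpha+\langle u,s\rangle)g(s)$. By Lemma 3.3, $H=\Gamma+O^*(\sigma)$ in $C^2$ on the whole cube. By Lemma 3.4(1), on the ball $\|s\|\le5$ we then have
$$W=\Gamma+O^*(\sigma)\ \text{ in }C^2,\qquad W_c(s)=H(s)\rho_c(z)^2+O^*(\sigma).\tag{3.4}$$

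*Step 2: the model function.* The maximum $\Gamma_*$ of $\Gamma$ on $\mathbb R^m$ satisfies $\Gamma_*\ge\Gamma(u)\ge e^{-1/2}>0.6$. A maximizer $s_*$ solves $(\alpha+\langle u,s_*\rangle)s_*=u$. Hence $s_*$ is a nonnegative multiple of $u$, and $\|s_*\|\le1$. The function $\log\Gamma+\|s\|^2/2$ is concave on the convex set where $\Gamma>0$, so
$$\Gamma(s)\le\Gamma_*e^{-\|s-s_*\|^2/2}\qquad\text{for all }s.\tag{3.5}$$
In particular, $\mathrm D^2\Gamma(s_*)\preceq-\Gamma_*I$. The derivatives of $\Gamma$ of order at most three along unit vectors are bounded by absolute constants. Therefore there are absolute $r_0\in(0,1)$ and $\gamma_0>0$ such that
$$\mathrm D^2\Gamma\preceq-\tfrac12I\ \text{ on }B(s_*,r_0),\qquad\Gamma\le\Gamma_*-\gamma_0\ \text{ outside }B(s_*,r_0).\tag{3.6}$$

*Step 3: the sheet through $x$.* Rescale (2.1). For large $L$, uniformly in $x$, the points of $\mathcal X$ within distance $4\sigma$ of $x$ belong to a sheet
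$$\mathcal X_x=\{x+\sigma(t+\tilde v(t)):t\in\mathrm T_{\mathcal X}(x),\ \|t\|\le4\}\subset\mathcal X,\qquad\|\tilde v\|_{C^2}\le\sigma.$$
Take $5\sigma<\eta$. If $y\in\mathcal X_x$ and $\rho_c(y)\ne0$, then $x$ and $y$ lie in the same cube of color $c$, so $\delta_c=0$. Consequently
$$F(x+\sigma s)=W(s)\qquad\text{whenever }x+\sigma s\in\mathcal X_x.\tag{3.7}$$
In the coordinate $t$, the restriction of $F$ to $\mathcal X_x$ is thus $\Gamma(t)+O^*(\sigma)$ in $C^2$. Since $s_*\in\mathrm T_{\mathcal X}(x)$, (3.6) shows that, for small $\sigma$, this restriction has a unique maximizer $y_*$. It is interior and nondegenerate, and
$$F(y_*)=\Gamma_*+O^*(\sigma).\tag{3.8}$$

*Step 4: the gain on another sheet.* Suppose that $y\in\mathcal X$ satisfies $y\ne y_*$ and $F(y)\ge F(y_*)$. By (3.1) and (3.2), $F(y)\le\max\{H(s),0\}+O^*(\sigma)$. For small $\sigma$, (3.8) then gives $H(s)\ge\Gamma_*-O^*(\sigma)$. Together with (3.5), this implies
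$$H(s)\ge\tfrac12,\qquad\|s\|\le2.$$
Step 3 excludes $\lambda=0$. Hence $\Delta:=\Delta_\lambda(z)>0$.

Since $f(z+\lambda)=f(y)=0$, the point $y'=\mathrm P_{\mathcal X}(z)$ satisfies
$$\|z-y'\|=\|f(z)\|\le\Delta.$$
Also $\|z-y'\|\le\|z-x\|\le2\sigma$. So $y'=x+\sigma s'$ belongs to $\mathcal X_x$, and $\|s-s'\|\le\Delta/\sigma$.

By (3.7), $W(s')=F(y')\le F(y_*)$. As $W$ has Lipschitz constant $O^*(1)$ on the ball of radius $5$, we get $W(s)-F(y_*)\le O^*(\Delta/\sigma)$. Independently, (3.4) and (3.8) give $W(s)-F(y_*)\le O^*(\sigma)$. Since $\min\{\Delta/\sigma,\sigma\}\le(\Delta/\sigma)^{1/3}\sigma^{2/3}$, there is an absolute $C_1$ with
$$W(s)-F(y_*)\le m^{C_1}\sigma^{1/3}\Delta^{1/3}.\tag{3.9}$$

*Step 5: the cost of the labels.* Only colors with $\rho_c(z)\ne0$ contribute to (3.3). For such a color, $\|z-x\|<\eta$ implies that $b_c(x)=b_c(z)=:b$, while $b_c(y)=b+\lambda$. Parts 3 and 2 of Lemma 3.5 give
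$$\delta_c\asymp\Delta_\lambda(b)^{1/3}\asymp\Delta^{1/3}.$$
Now use the second estimate in (3.4), the bound $H(s)\ge1/2$, and the color provided by Lemma 3.4(3). For some absolute $C_2$,
$$\sum_cW_c(s)\delta_c\ge\big(m^{-C_2}-m^{C_2}\sigma\big)\Delta^{1/3}.\tag{3.10}$$
Combining (3.3), (3.9) and (3.10), we obtain
$$F(y)-F(y_*)\le\big(m^{C_1}\sigma^{1/3}+m^{C_2}\sigma-m^{-C_2}\big)\Delta^{1/3}.$$
The right-hand side is negative once $\sigma$ is below a fixed inverse power of $m$. This contradiction proves the claim. □

**Remark 3.6.** The complexity of $\mathcal M$ is absorbed by $L$. When $L$ is large, the isometric image lies in a small sphere, and even an infinite step moves only a short distance along the manifold. Theorem 3.1 bounds the dimension, and makes no claim about numerical conditioning. □

## 4. A lower bound for projective retractions

We now show that Whitney's dimension is far from sufficient for stable globality, even when no metric is prescribed. In this section cohomology has coefficients in $\mathbb Z_2$, and $\bar w=w^{-1}$ is the total dual Stiefel–Whitney class. We write $s_2(j)$ for the number of ones in the binary expansion of $j$.

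**Theorem 4.1 (Twice Whitney's dimension).** *Let $\mathcal N$ be a compact connected manifold of dimension $d-1$ with $\bar w_r(\mathcal N)\ne0$. If an embedding of $\mathcal M=S^1\times\mathcal N$ in $\mathbb R^n$ has a stably global projective retraction, then $n\ge2d+2r$. In particular, for every $d\ge2$, there is a compact connected $d$-manifold for which every such embedding has*
$$n\ge4d-2s_2(d-1)-2.$$

*Proof.* Let $\theta:\mathcal M\to\mathbb R/\mathbb Z$ be the circle coordinate, and let $q$ be given by Lemma 2.4. For a unit tangent vector $u$ at $x$, the path $t\mapsto q(x,1-t,tu)$, $0\le t\le1$, joins $x$ to the maximizer of $\langle u,\cdot\rangle$. Let $\Theta(x,u)\in\mathbb R$ be the net change of $\theta$ along this path. The function $\Theta$ is continuous. The endpoint of the path depends only on $u$, so
$$\theta(x)-\theta(y)=\Theta(y,u)-\Theta(x,u)\pmod1\tag{4.1}$$
whenever $u$ is tangent at both $x$ and $y$.

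Let $\pi:\mathcal P\to\mathcal M\times\mathcal M$ be the projectivized tangent bundle, with points $(x,y,[u:u'])$. Let $\gamma$ be its tautological line bundle and $\tau=w_1(\gamma)$. The map $(u,u')\mapsto u-u'$ defines a section of $\operatorname{Hom}(\gamma,\mathbb R^n)$. Its zero set $\mathcal Z$ consists of the points $(x,y,[u:u])$. The top Stiefel–Whitney class $\tau^n$ of this bundle vanishes on $\mathcal P\setminus\mathcal Z$.

By (4.1), the circle-valued map $\theta(x)-\theta(y)$ has on $\mathcal Z$ the continuous real lift
$$\min_\pm\big(\Theta(y,\pm u)-\Theta(x,\pm u)\big),\qquad\|u\|=1.$$
Extend this real function to $\mathcal P$ by Tietze's theorem. Its difference with $\theta(x)-\theta(y)$ omits the value $1/2$ on an open neighborhood $\mathcal V$ of $\mathcal Z$. So $\theta(x)-\theta(y)$ is null-homotopic on $\mathcal V$.

Let $\xi\in H^1(\mathcal M\times\mathcal M)$ be the pullback of the generator of $H^1(\mathbb R/\mathbb Z)$ by $\theta(x)-\theta(y)$. Then $\pi^*\xi$ vanishes on $\mathcal V$. The open sets $\mathcal V$ and $\mathcal P\setminus\mathcal Z$ cover $\mathcal P$, so
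$$\pi^*\xi\cdot\tau^n=0.$$

The projective bundle relation $\sum_iw_i(\mathcal M\times\mathcal M)\tau^{2d-i}=0$ implies that integration over the fiber sends $\tau^{2d-1+j}$ to $\bar w_j(\mathcal M\times\mathcal M)$. If $n\le2d-1+2r$, it follows that
$$\xi\cdot\bar w_{2r}(\mathcal M\times\mathcal M)=0.$$
But $\xi$ comes from a nonzero class of $S^1\times S^1$. The second factor comes from $\bar w_{2r}(\mathcal N\times\mathcal N)$, which has the nonzero component $\bar w_r(\mathcal N)\times\bar w_r(\mathcal N)$. By the Künneth formula the product is nonzero, a contradiction.

For the last assertion, we use the products considered in [5]. Write $d-1$ as a sum of distinct powers of two $d_i$, and take $\mathcal N=\prod_i\mathbb{RP}^{d_i}$. If $e_i$ generates $H^1(\mathbb{RP}^{d_i})$, then
$$\bar w(\mathbb{RP}^{d_i})=(1+e_i)^{-d_i-1}=(1+e_i)^{d_i-1}.$$
Hence $\bar w_r(\mathcal N)\ne0$ for $r=d-1-s_2(d-1)$. □

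**Remark 4.2 (Without stability).** Stability is not automatic. The Stiefel manifold of $j$-frames in $\mathbb R^p$, $2\le j<p$, has tangent vectors of rank one, and these violate the conclusion of Lemma 2.4.

For globality alone we have a weaker bound. By Motzkin's theorem, the nonconvex set $\mathcal M$ admits a point $z$ with several projections. If (1.1) is global, then $z$ lies in no affine tangent space, so the normal component of $z-x$ is a nowhere-zero normal field. Mahowald [14] showed that, for even $d$, an embedding in $\mathbb R^{2d}$ has no such field when $\bar w_1\bar w_{d-1}\ne0$. Thus $\mathbb{RP}^d$ requires $n\ge2d+1$ when $d\ge2$ is a power of two. □

## 5. Global projection-like retractions

### 5.1. A perspective retractor

Absil and Malick observe that perspective projections onto a sphere give retractors [2, Example 4.6]. We use this idea in arbitrary codimension, with the point of perspective placed just below $x$. The hypothesis is strict convexity in the sense of Ghomi [9].

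**Theorem 5.1 (Global retractors).** *Let $\mathcal M\subset\mathbb R^n$ be compact. Suppose that there are a smooth unit normal field $\nu$ and $\kappa>0$ with*
$$\langle\nu(x),x-y\rangle\ge\kappa\|x-y\|^2\qquad\text{for all }x,y\in\mathcal M.\tag{5.1}$$
*Then, for small $\varepsilon>0$, the retractor*
$$D(x,u)=\big(\mathrm N_{\mathcal M}(x)\cap\nu(x)^\perp\big)\oplus\mathbb R\big(u+\varepsilon\nu(x)\big)$$
*induces a global second-order retraction. The hypothesis holds for compact submanifolds of a round sphere and for their $C^2$-small perturbations.*

*Proof.* The map $D$ is smooth on $\mathrm T\mathcal M$ and $D(x,0)=\mathrm N_{\mathcal M}(x)$. So it induces a second-order retraction, and we must show that this retraction is global.

With the notation of (2.1), set $\phi_x(w)=-\langle\nu(x),v(x,w)\rangle$. By (5.1), $\phi_x(w)\ge\kappa\|w\|^2$. Shrink $r$ so that every $\phi_x$ is convex and $\|v(x,w)\|\le\|w\|$ for $\|w\|<r$. Take $\varepsilon<\kappa r^2$.

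The points of $x+u+D(x,u)$ are
$$y=x+su-\varepsilon(1-s)\nu(x)+v',\qquad s\in\mathbb R,\quad v'\in\mathrm N_{\mathcal M}(x)\cap\nu(x)^\perp,$$
and they satisfy
$$\|y-x-u\|^2=(1-s)^2(\|u\|^2+\varepsilon^2)+\|v'\|^2.\tag{5.2}$$
If $y\in\mathcal M$, then (5.1) gives $\kappa\|y-x\|^2\le\varepsilon(1-s)$. So $s\le1$, and $s\ge0$ implies $\|y-x\|<r$. The points of $\mathcal M$ with $s\ge0$ are therefore the points $x+su+v(x,su)$ with
$$\phi_x(su)+\varepsilon s=\varepsilon,\qquad s\ge0,\quad\|su\|<r.$$
The left-hand side vanishes at $s=0$ and has derivative at least $\varepsilon$. It reaches $\varepsilon$ before $\|su\|$ reaches $r$, and no later than $s=1$. So there is exactly one solution. It lies in $(0,1]$, and it is smooth in $(x,u)$ by the implicit function theorem.

At this solution $\|v'\|\le s\|u\|$, so (5.2) is at most $\|u\|^2+\varepsilon^2$. For $s<0$, (5.2) is strictly larger. The solution thus gives the unique nearest point.

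Finally, on the unit sphere (5.1) holds with $\nu(x)=x$ and $\kappa=1/2$. After a $C^2$-small perturbation, project $\nu(x)$ onto the new normal space and normalize it. The corresponding height function has a critical point at $x$. Uniformly in $x$, it remains strongly concave in a fixed coordinate ball about $x$, and smaller by a fixed amount outside that ball. Hence (5.1) persists, with a smaller $\kappa$. □

The spectral manifold of Example 2.2 lies in a sphere, so the theorem applies to it without any change of embedding.

### 5.2. The extra dimension

**Proposition 5.2 (Hypersurfaces).** *If a compact connected hypersurface $\mathcal M\subset\mathbb R^{d+1}$ has a global projection-like retraction, then it has the homology of a sphere.*

*Proof.* By the nearest-point rule, $R(x,u)=x+u$ whenever $x+u\in\mathcal M$. Choose a linear function whose restriction $h$ to $\mathcal M$ is Morse. The level set of $h$ through a critical point $x$ is $\mathcal M\cap(x+\mathrm T_{\mathcal M}(x))$. The homotopy $(t,y)\mapsto R(x,t(y-x))$ contracts this set in $\mathcal M$. Since $\mathcal M$ is a Euclidean neighborhood retract, some neighborhood of the level set is also contractible in $\mathcal M$.

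Cover the range of $h$ by successive open intervals $I_1,I_2,\dots$, each containing exactly one critical value and having no other in its closure. Then only consecutive intervals meet. The gradient flow deforms $h^{-1}(I_j)$ into an arbitrarily small neighborhood of its critical level, so $h^{-1}(I_j)$ is contractible in $\mathcal M$.

Taking the unions over even and over odd $j$, we cover $\mathcal M$ by two open sets that are contractible in $\mathcal M$. By the Lusternik–Schnirelmann cup-length argument, all products of two classes of positive degree vanish. A compact hypersurface is orientable, so Poincaré duality gives $H^j(\mathcal M;\mathbb F)=0$ for $0<j<d$ and every field $\mathbb F$. □

**Corollary 5.3 (One extra dimension).** *Let $e(\mathcal M)\le2d$ be the least dimension of a Euclidean space in which the compact $d$-manifold $\mathcal M$ embeds. The least ambient dimension in which $\mathcal M$ can have a global projection-like retraction is $e(\mathcal M)$ or $e(\mathcal M)+1$. In dimension $e(\mathcal M)+1$ the retraction can be taken of second order. Both values occur for every $d\ge2$.*

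*Proof.* Inverse stereographic projection places $\mathcal M$ in a sphere of $\mathbb R^{e(\mathcal M)+1}$, where Theorem 5.1 applies. The sphere $S^d$ attains the first value. The torus $(S^1)^d$ has $e=d+1$, and it requires the second value by Proposition 5.2. □

For example, let $d=2^j+1$. Then $S^1\times\mathbb{RP}^{d-1}$ has a global second-order projection-like retraction for a nonempty open set of embeddings in $\mathbb R^{2d+1}$. By Theorem 4.1, the projective retraction is global on no such open set below dimension $4d-4$.
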